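\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Symthree}{\R^{3\times 3}_{\mathrm{Sym}}}
\newcommand{\Sneg}{\mathcal{S}_-^{3\times 3}}
\newcommand{\Flift}{\mathcal{F}_{\mathrm{lift}}}
\newcommand{\Fnet}{\mathcal{F}_{\mathrm{SPCNN}}}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title{\bfseries A short proof of universal neural network approximation of symmetric polyconvex energies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
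Gammer has shown that symmetric polyconvex neural networks (SPCNNs) approximate every symmetric polyconvex energy in three dimensions uniformly on compact sets. His proof rests on the characterization of these energies by Boussaid, Kreisbeck and Schl\"omerkemper. We prove the same theorem directly from the definition of polyconvexity. A supporting polyaffine function is evaluated at a hydrostatic strain plus an infinitesimal rotation. This single test removes the determinant term and gives the cofactor term the sign that the network requires. A finite cover then completes the proof. The only facts used about convex functions are that they are continuous and have supporting hyperplanes. The part of the characterization that the original proof takes as an input follows as a by-product.
\end{abstract}

\section{Introduction}

In small-strain elasticity, the stored energy depends on the displacement gradient only through its symmetric part. The counterpart of Ball's polyconvexity \cite{Ball} in this setting is symmetric polyconvexity \cite{BKS19}, which is used to prove existence of minimizers and to bound relaxed energies from below. When an energy is learned from data, one would like a class of models that has this property built in and is large enough to approximate every energy possessing it.

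Gammer \cite{Gammer} introduced such a class, the SPCNNs. They are input-convex networks that receive the strain and its cofactor matrix, and all weights acting on the cofactor are negative semidefinite. His main theorem \cite[Thm.~3.11]{Gammer} states that they are universal on compact sets, with no assumption of isotropy, smoothness or growth.

The difficulty is a mismatch between the definition and the network. Polyconvexity provides a convex function of all $19$ minors, with no sign condition. The network has no access to the determinant and is monotone in the cofactor. In \cite{Gammer}, this gap is closed by quoting the main theorem of \cite{BKS19}, which supplies a monotone convex representer of $12$ variables. That representer is then approximated.

Here, we take supporting hyperplanes first and impose the structure afterwards. The question then concerns the coefficients of one affine function, and it is settled by computing the minors of one $3\times3$ matrix. The resulting proof uses no result of \cite{Gammer} or \cite{BKS19}.

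Section 2 fixes the notation and compares our argument with earlier work. Section 3 recalls the architecture and gives the proof, which consists of Lemma~\ref{lem:support} and Thm.~\ref{thm:main}. It closes with remarks on variants.

\section{Preliminaries}

We write $\Symthree$ for the symmetric $3\times3$ matrices and $\Sneg$ for the negative semidefinite ones among them. Further, $A:B$ is the Frobenius product, $\I$ the identity matrix, $\cof A$ the cofactor matrix, and $\pi_S(A)=\frac12(A+A^T)$.

\subsection{Symmetric polyconvexity}

\begin{Definition}[{\cite[Def.~2.1]{BKS19}, \cite[Def.~2.1]{Gammer}}]\label{def:spc}
We call $F\colon\Symthree\to\R$ symmetric polyconvex if
$$F(\pi_S(A))=\hat F(A,\cof A,\det A)\quad\text{for all }A\in\R^{3\times3}$$
with some convex function $\hat F\colon\R^{3\times3}\times\R^{3\times3}\times\R\to\R$.
\end{Definition}

We use two textbook facts \cite[Cor.~10.1.1, Thm.~23.4]{Rockafellar}. A convex function $\R^d\to\R$ is continuous, and at each point it has a supporting affine function, i.e., an affine minorant that agrees with it at that point. By the first fact, symmetric polyconvex functions are continuous.

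\subsection{Overview of the literature}

Input-convex networks are due to \cite{Amos}, and activations by maxima to \cite{Goodfellow}. Universality for convex functions is proved in \cite{Chen,Huang} by realizing finite maxima of affine functions as networks. For isotropic polyconvex energies at finite strain, see \cite{Geuken}.

The only earlier proof for SPCNNs that we know of is the one in \cite{Gammer}. It has three ingredients.
\begin{enumerate}
\item[(a)] By \cite[Thm.~5.1]{BKS19}, one can write $F(\varepsilon)=G(\varepsilon,\cof\varepsilon)$, where $G$ is convex on $\Symthree\times\Symthree$ and its subdifferential $\partial_2G$ in the second variable lies in $\Sneg$. The proof of this theorem relies on auxiliary results about monotonicity and partial subdifferentials \cite[Lemmas~3.3, 3.4]{BKS19}. The recent Jensen-type characterization \cite[Thm.~3.1]{BKS26} builds on it in turn.
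\item[(b)] On $U\times\cof(U)$, where $U$ is the given compact set, $G$ is approximated by a maximum of affine functions. This uses a uniform bound on the subgradients, uniform continuity, and an error estimate on a sufficiently fine net \cite[Lemma~3.9]{Gammer}.
\item[(c)] The maximum is computed by a chain of pairwise maxima \cite[Lemma~3.10]{Gammer}, following the nesting idea of \cite{Chen}.
\end{enumerate}

We keep the construction (c). We replace (b) by the covering argument familiar from the Stone--Weierstrass theorem \cite[proof of Thm.~7.32]{Rudin}, which takes place on $U$ itself and needs no estimates. The main simplification is that (a) is replaced by the short computation in Lemma~\ref{lem:support}.

Only the proof of that lemma is claimed as new, since its statement also follows from (a) by taking subgradients of $G$. Supporting polyaffine functions are classical, cf.~\cite[Thm.~5.6]{Dacorogna}. The idea of obtaining semidefiniteness from the cofactors of skew-symmetric matrices comes from \cite{BKS19}, and the general formulas behind our identities \eqref{eq:minors} can be found in \cite[Sec.~3.2]{BKS19} and \cite[Sec.~2.2]{BKS26}.

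\section{Symmetric polyconvex neural networks}

\subsection{SPCNN architecture}

We state the architecture of \cite[Def.~3.4]{Gammer} neuron by neuron, for the activation that appears in the theorem.

\begin{Definition}[3d SPCNN with $\max$-activation]
Fix a depth $k\in\N$ and widths $n_0,\dots,n_{k+1}\in\N$ with $n_0=n_{k+1}=1$. The parameters $\Theta$ are
$$W^{(z)}_{i,j}\in[0,\infty)^{n_i},\quad W^{(\xi)}_{i,j}\in\Symthree,\quad W^{(\eta)}_{i,j}\in\Sneg,\quad b_{i,j}\in\R$$
for $0\le i\le k$ and $1\le j\le 2n_{i+1}$, with $W^{(z)}_{0,j}=0$. Given $\xi,\eta\in\Symthree$, start from $z_0=0$ and compute
\begin{align*}
p_{i,j}&=W^{(z)}_{i,j}\cdot z_i+W^{(\xi)}_{i,j}:\xi+W^{(\eta)}_{i,j}:\eta+b_{i,j},\\
z_{i+1}&=\bigl(\max(p_{i,2m-1},p_{i,2m})\bigr)_{m=1}^{n_{i+1}}.
\end{align*}
We write $\Flift(\xi,\eta,\Theta)=z_{k+1}$ and $\Fnet(\varepsilon,\Theta)=\Flift(\varepsilon,\cof\varepsilon,\Theta)$.
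\end{Definition}

Let us call a function $L\colon\Symthree\to\R$ \emph{admissible} if
$$L(\varepsilon)=\alpha:\varepsilon+\beta:\cof\varepsilon+c\quad\text{with }\alpha\in\Symthree,\ \beta\in\Sneg,\ c\in\R.$$
On the input $(\varepsilon,\cof\varepsilon)$, a neuron $p_{i,j}$ in any layer computes this function if its parameters $(W^{(z)}_{i,j},W^{(\xi)}_{i,j},W^{(\eta)}_{i,j},b_{i,j})$ are set to $(0,\alpha,\beta,c)$.

\subsection{Universality of SPCNN}

\begin{Lemma}\label{lem:support}
Let $F\colon\Symthree\to\R$ be symmetric polyconvex. For each $\varepsilon_0\in\Symthree$ there is an admissible $L$ with $L\le F$ on $\Symthree$ and $L(\varepsilon_0)=F(\varepsilon_0)$.
\end{Lemma}

\begin{proof}
Let $(X,Y,\delta)\mapsto M:X+N:Y+\gamma\delta+c$ be a supporting affine function of $\hat F$ at $(\varepsilon_0,\cof\varepsilon_0,\det\varepsilon_0)$. Write down the support inequality at the minors of $A$ and at those of $A^T$, and take the average. With $\alpha=\pi_S(M)$ and $\beta=\pi_S(N)$, this gives
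\begin{equation}\label{eq:support}
L(A):=\alpha:A+\beta:\cof A+\gamma\det A+c\le F(\pi_S(A))
\end{equation}
for all $A\in\R^{3\times3}$, with equality at $A=\varepsilon_0$. It remains to show that $\beta\in\Sneg$ and $\gamma=0$.

For $t\in\R$ and $w\in\R^3$, consider
$$A=t\I+S=\begin{pmatrix}t&-w_3&w_2\\ w_3&t&-w_1\\ -w_2&w_1&t\end{pmatrix},$$
where $S$ is skew-symmetric, so that $\pi_S(A)=t\I$. The first row of $\cof A$ is $(t^2+w_1^2,\ w_1w_2-tw_3,\ w_1w_3+tw_2)$, and the others follow by cyclic permutation of the indices. Thus
\begin{equation}\label{eq:minors}
\cof A=t^2\I+tS+w\otimes w,\qquad \det A=t^3+t|w|^2.
\end{equation}
Since $\alpha:S=\beta:S=0$, inequality \eqref{eq:support} becomes
$$w\cdot(\beta+\gamma t\I)w\le F(t\I)-L(t\I).$$
The right-hand side does not depend on $w$, and a quadratic form that is bounded from above is negative semidefinite. Hence $\beta+\gamma t\I\in\Sneg$ for every $t\in\R$. Taking $t=0$ gives $\beta\in\Sneg$, and letting $t\to\pm\infty$ gives $\gamma=0$.
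\end{proof}

\begin{Theorem}[Universality of SPCNN in 3d, {\cite[Thm.~3.11]{Gammer}}]\label{thm:main}
For every symmetric polyconvex $F\colon\Symthree\to\R$, every compact $U\subset\Symthree$ and every $\tau>0$, some 3d \emph{SPCNN} with $\max$-activation satisfies
$$\sup_{\varepsilon\in U}|F(\varepsilon)-\Fnet(\varepsilon,\Theta)|\le\tau.$$
\end{Theorem}

\begin{proof}
As $L$ ranges over the admissible functions below $F$, the sets $\{F-L<\tau\}$ are open, and by Lemma~\ref{lem:support} they cover $U$. Let $L_0,\dots,L_{k+1}$ give a finite subcover, with repetitions if necessary so that $k\ge1$. Then
$$0\le F-\max(L_0,\dots,L_{k+1})<\tau\quad\text{on }U.$$
This maximum is the last term of the recursion
$$z_1=\max(L_0,L_1),\qquad z_{i+1}=\max(z_i,L_{i+1})\quad(i=1,\dots,k).$$
The recursion is an SPCNN with all $n_i=1$, because each $L_j$ is computed by a neuron and $z_i$ is passed on by the neuron with parameters $(1,0,0,0)$.
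\end{proof}

The proof is now complete. The next remark shows that the variants of the theorem mentioned in \cite{Gammer} are obtained as well.

\begin{Remark}[Variants]
\leavevmode
\begin{enumerate}
\item[(i)] \emph{Smooth activation.} If $\max(x,y)$ is replaced by $\frac1r\log(e^{rx}+e^{ry})$ with $r>0$, the recursion returns $\frac1r\log\sum_je^{rL_j}$. This differs from $\max_jL_j$ by at most $\frac1r\log(k+2)$, which is small for large $r$.

\item[(ii)] \emph{Two dimensions.} The network of \cite[Def.~3.6]{Gammer} receives $(\varepsilon,\det\varepsilon)$, with non-positive weights on the determinant. Here \eqref{eq:support} reads $\alpha:A+\gamma\det A+c\le F(\pi_S(A))$. The choice $A=\left(\begin{smallmatrix}0&-w\\ w&0\end{smallmatrix}\right)$ gives $\gamma w^2+c\le F(0)$ for all $w\in\R$, so $\gamma\le0$. The proof of Thm.~\ref{thm:main} then applies unchanged.

\item[(iii)] \emph{Isotropic energies.} The networks of \cite[Defs.~3.7, 3.8]{Gammer} are SPCNNs with diagonal inputs and diagonal weights, averaged over all permutations of the eigenvalues. Enlarge a given compact set $K$ of eigenvalue vectors to be permutation invariant, and apply Thm.~\ref{thm:main} or (ii) with $U=\diag(K)$. Deleting the off-diagonal entries of the weights preserves both their sign constraints and the output on $U$. For isotropic $F$, the function $F\circ\diag$ is permutation invariant, so averaging preserves the error bound.

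\item[(iv)] \emph{Lifted representers.} If $G\colon\Symthree\times\Symthree\to\R$ is convex with $\partial_2G\subset\Sneg$, its supporting affine functions have their $\eta$-coefficients in $\Sneg$. The proof of Thm.~\ref{thm:main}, run with these functions, approximates $G$ by $\Flift$ on any compact set.
\end{enumerate}
\end{Remark}

Finally, the statement (a), on which the original proof relies, is itself a consequence of the computation above.

\begin{Remark}[Existence of a monotone representer]
For each $\varepsilon_0$, take the coefficients $\alpha_{\varepsilon_0},\beta_{\varepsilon_0},c_{\varepsilon_0}$ constructed in the proof of Lemma~\ref{lem:support}, and set
$$G(\xi,\eta):=\sup_{\varepsilon_0\in\Symthree}\bigl(\alpha_{\varepsilon_0}:\xi+\beta_{\varepsilon_0}:\eta+c_{\varepsilon_0}\bigr),\qquad\xi,\eta\in\Symthree.$$
Each term is the value at $(\xi,\eta,0)$ of an affine minorant of $\hat F$. Hence $G(\xi,\eta)\le\hat F(\xi,\eta,0)$, so $G$ is finite and convex, and $G(\varepsilon,\cof\varepsilon)=F(\varepsilon)$ by the lemma. Since all $\beta_{\varepsilon_0}$ lie in $\Sneg$, every $\beta\in\partial_2G(\xi,\eta)$ satisfies
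$$w\cdot\beta w\le G(\xi,\eta+w\otimes w)-G(\xi,\eta)\le0\quad\text{for all }w\in\R^3.$$
This proves the necessity part of \cite[Thm.~5.1]{BKS19}.
\end{Remark}

\end{document}
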